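\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\blambda}{\overline{\lambda}}
\newcommand{\bLambda}{\overline{\Lambda}}
\newcommand{\bmu}{\overline{\mu}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks[1]

\title[Admissibility for nonhomogeneous Poisson processes]
{A short proof of admissibility for nonparametric Bayesian prediction of nonhomogeneous Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Komaki's theorem that the Bayesian predictive densities and Bayes estimators obtained from certain improper shrinkage priors for a Poisson intensity function are admissible under the Kullback--Leibler loss. The proof uses conjugate gamma priors, elementary series and the Cauchy--Schwarz inequality. One argument covers prediction and estimation over the whole range of priors, including its boundary. It needs no integral representation of the risk and no cutoff priors. The regularity assumptions of the original proof are weakened to finiteness of the risk almost everywhere, and an example shows that this condition cannot be omitted.
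\end{abstract}

\maketitle

\section{Admissible prediction in models with finite dimensional parameter}

Improper priors are seldom supported by admissibility theorems when the parameter is a function. One such theorem is due to \citet[Theorem~5]{K20} and concerns the intensity of a nonhomogeneous Poisson process. The purpose of this paper is to prove it by an elementary argument. We begin with the finite-dimensional results from which the original proof descends.

Given data $x$ with density $p(x\mid\xi)$, a statistician reports a density $q(y;x)$ for an independent future observation with density $p(y\mid\xi)$. The Kullback--Leibler risk of $q$ is
\[
\E_\xi\int p(y\mid\xi)\log\frac{p(y\mid\xi)}{q(y;x)}\,\dd y .
\]
We call $q$ admissible if no other rule dominates it, that is, has risk at most that of $q$ for every $\xi$ and smaller for some $\xi$. The usual route to admissibility is the method of \citet{Blyth51}. One approximates the improper prior by finite priors and shows that the excess Bayes risk of $q$ tends to zero.

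For Normal models, \citet{BGX08} applied this method after writing predictive risk differences as integrals of estimation risk differences. For Gamma models, \citet{K26} combined it with an integral representation along a gamma process, and \citet{LK26} applied it in dimension two with logarithmic cutoff priors.

For independent Poisson counts with means $s\lambda_1,\dots,s\lambda_d$, \citet{GY88} characterized the admissible linear estimators. The following theorem concerns prediction of counts with means $t\lambda_1,\dots,t\lambda_d$.

\begin{theorem}[\citealp{K04}]\label{finite}
Let $\alpha_1,\dots,\alpha_d>0$ and $0<\sum_i\alpha_i-\gamma\le1$. Then the prior density $(\sum_i\lambda_i)^{-\gamma}\prod_i\lambda_i^{\alpha_i-1}$ yields an admissible predictive density.
\end{theorem}

The extension to Poisson processes in \citet{K20} has four stages. First, a differentiation formula for Poisson functionals is derived. Second, the predictive risk is written as a time integral of estimation risks. Third, the excess Bayes risk under the logarithmic cutoffs of \citet{BH82} is bounded through integration by parts. Fourth, Blyth's criterion is established for the infinite-dimensional parameter space.

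Our proof uses none of these stages, nor Theorem~\ref{finite}. We approximate the prior of the total intensity by gamma priors, for which everything is explicit. These priors fail Blyth's criterion in the boundary case, because the excess Bayes risk stays bounded without tending to zero. However, boundedness of a chi-square version of the excess risk is enough. If a rule is at least as good as the Bayes rule, then its squared Hellinger distance from the Bayes rule has a finite integral. This integral is bounded in terms of each of its own tails, and so it vanishes.

The ingredients have precedents. The separation of the total intensity from the normalized intensity, and the posterior formulas, are taken from \citet{K04,K20}. Integrating the inequality between two risks and applying the Cauchy--Schwarz inequality to the cross term is familiar for quadratic loss \citep{Karlin58}. Showing first that an integral is finite and then, from its tails, that it is zero is a standard device in Liouville theorems \citep{BCN97,AC00}. Our contribution is to combine these with the bound in Lemma~\ref{chi} below.

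Section~2 describes the model and states the results. Section~3 examines the finiteness condition on the risk, and Section~4 compares the two proofs. The proofs are collected in Appendix~A.

\section{Admissible inference for nonhomogeneous Poisson processes}

\subsection{Estimators and predictive densities under a common loss}

Let $U$ be a region in $\mathbb{R}^d$. We write $|g|$ for the integral of a nonnegative function $g$, and we factor an intensity function on $U$ as $\lambda=w\blambda$ with $w=|\lambda|$. As in \citet{K20}, the parameter space is $\Lambda=(0,\infty)\times\bLambda$, where $\bLambda$ is a set of almost everywhere positive probability densities on $U$. All functions are taken to be jointly measurable in their arguments.

Fix $s,t>0$. The data $\xx=(N,x_1,\dots,x_N)$ form a Poisson process with intensity $s\lambda$. Their density on $\bigcup_{n\ge0}U^n$ is
\[
p_{\lambda,s}(\xx)=e^{-sw}\frac{(sw)^N}{N!}\prod_{i=1}^N\blambda(x_i).
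\]
The reference measure $\dd\xx$ is Lebesgue measure on each $U^n$, with unit mass on the one-point set $U^0$. The future observation $\yy=(M,y_1,\dots,y_M)$ is independent of $\xx$ and has density $p_{\lambda,t}$.

Both of our problems ask for an estimate of a positive function:
\[
f_\lambda=
\begin{cases}
t\lambda \ \text{ on } U & \text{(estimation)},\\
p_{\lambda,t} \ \text{ on } \bigcup_{n\ge0}U^n & \text{(prediction)}.
\end{cases}
\]
In either case, $y$ denotes the argument of $f_\lambda$. A \emph{rule} is a function $q(y;\xx)\ge0$ with $|q|=\int q\,\dd y<\infty$, and for prediction we require $|q|=1$. Its risk is
\begin{equation}\label{risk}
R(\lambda,q)=\E_\lambda\bigl[D(f_\lambda,q)\bigr],\qquad
D(f,q)=\int\Bigl(q-f+f\log\frac fq\Bigr)\dd y .
\end{equation}
The integrand is nonnegative, so the risk is defined in $[0,\infty]$. For prediction, $D$ is the usual Kullback--Leibler loss. For estimation, it is the Kullback--Leibler loss of the intensity estimate $q/t$. These are the two losses of \citet{K20}, and our rules include all those allowed there.

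\subsection{Kernel mixtures and improper priors}

Let $k(\cdot,u)$ be a probability density on $U$ for each $u\in U$. Let $\bmu$ be a Dirichlet process with finite base measure $\alpha$, and let $\nu$ be the law of the mixture $\blambda=\int k(\cdot,u)\,\bmu(\dd u)$. It is assumed that $\nu$ is concentrated on $\bLambda$. Komaki's prior is
\begin{equation}\label{prior}
\pi_{\alpha,\gamma}(\dd\lambda)=w^{a-1}\,\dd w\,\nu(\dd\blambda),
\qquad a:=|\alpha|-\gamma>0 .
\end{equation}
The range $|\alpha|-1\le\gamma<|\alpha|$ of the admissibility theorem is thus $0<a\le1$. The proofs do not use the form of $\nu$. From now on, $\nu$ may be any probability measure on $\bLambda$, and $\pi$ denotes the measure \eqref{prior}.

\subsection{Conjugate approximation}

For $0<z\le1$, put
\[
\pi_z(\dd\lambda)=\frac{(s/z)^a}{\Gamma(a)}\,e^{-(s/z-s)w}\,\pi(\dd\lambda).
\]
Then $\pi_1$ is a multiple of $\pi$. For $z<1$, the measure $\pi_z$ is finite and its $w$-marginal is a multiple of a gamma distribution. The gamma integral gives the marginal measure of the data:
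\begin{equation}\label{marginal}
\Bigl\{\int p_{\lambda,s}(\xx)\,\pi_z(\dd\lambda)\Bigr\}\dd\xx=z^N m(\dd\xx),
\end{equation}
where
\[
m(\dd\xx):=\frac{\Gamma(N+a)}{\Gamma(a)\,N!}
\Bigl\{\int\prod_{i=1}^N\blambda(x_i)\,\nu(\dd\blambda)\Bigr\}\dd\xx .
\]
Because every $\blambda$ is positive almost everywhere, $m$ has the same null sets as $\dd\xx$. Moreover,
\begin{equation}\label{mass}
m\{N=n\}=\prod_{j=1}^n\frac{j-1+a}{j}\le1\qquad\text{if } a\le1 .
\end{equation}

Under the posterior from $\pi_z$, the parameters $w$ and $\blambda$ are independent. The law of $w$ is gamma with shape $N+a$ and scale $z/s$, and the law of $\blambda$ involves neither $z$ nor $a$. Let $b_z(y;\xx)$ be the posterior mean of $f_\lambda(y)$. For estimation,
\begin{equation}\label{best}
b_z=\frac ts\,z\,(N+a)\,g_1(y;\xx),
\end{equation}
and for prediction,
\begin{equation}\label{bpred}
b_z=\frac{\Gamma(M+N+a)}{M!\,\Gamma(N+a)}\,\theta_z^M(1-\theta_z)^{N+a}\,
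g_M(y_1,\dots,y_M;\xx),\qquad \theta_z:=\frac{tz}{s+tz}.
\end{equation}
Here $g_n$ is the posterior mean of $\prod_{j=1}^n\blambda(y_j)$. It is an almost everywhere positive probability density on $U^n$, free of $z$ and $a$.

We write $b=b_1$ and $\theta=\theta_1=t/(s+t)$. In prediction, $b$ is the Bayesian predictive density for $\pi$. In estimation, $b/t$ is the generalized Bayes estimator of $\lambda$. The only quantitative fact we need concerns the chi-square distance $\chi_z\ge0$ defined by
\[
\chi_z^2:=\int\frac{(b_z-b)^2}{b}\,\dd y .
\]

\begin{lemma}\label{chi}
Let $0<a\le1$. In both problems, $\chi_z$ depends on $\xx$ only through $N$, and $\chi_z\to0$ as $z\uparrow1$ for each fixed $N$. Furthermore,
\[
\int\chi_z^2\,z^N\dd m\le\frac ts\qquad(0<z<1).
\]
\end{lemma}

The proof, in Appendix~A, amounts to summing a negative binomial series and geometric series.

\subsection{Admissibility and domination}

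We impose the condition
\begin{equation}\label{F}
R(\lambda,b)<\infty\quad\text{for $\pi$-almost every }\lambda. \tag{F}
\end{equation}
This condition is not written in the statement of Theorem~5 of \citet{K20}, but it follows from what is assumed in the proof. That proof invokes Theorem~3 of the same paper, which requires the cumulative risk up to time $\tau$ to be finite and differentiable in $\tau$. The predictive risk is the increment of this function over $[s,s+t]$, and the estimation risk is $t$ times its derivative at $s$, so both are then finite. Example~2 in Section~3 shows that the theorem is false if no finiteness is assumed.

\begin{theorem}[{\citealp[Theorem~5]{K20}}]\label{main}
Let $0<a\le1$. In each of the two problems, if \eqref{F} holds, then $b$ is admissible. In particular, for $|\alpha|-1\le\gamma<|\alpha|$, this gives the admissibility of
\begin{enumerate}
\item the Bayesian predictive density for $\pi_{\alpha,\gamma}$, and
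\item the generalized Bayes estimator of $\lambda$ for $\pi_{\alpha,\gamma}$.
\end{enumerate}
\end{theorem}

The companion domination theorem shows that the range of $a$ is sharp. It also has a proof that avoids the integral representation. We write $b^{(a)}$ to display the dependence of $b$ on $a$, with $\nu$ fixed.

\begin{theorem}[{\citealp[Theorem~4]{K20}}]\label{dom}
Let $a>1$. In both problems, $R(\lambda,b^{(1)})\le R(\lambda,b^{(a)})$ for every $\lambda$, and the inequality is strict whenever either side is finite.
\end{theorem}

Appendix~A contains both proofs. They are independent of each other.

\section{Finiteness of the risk}

We return to kernel mixtures and use two standard properties of the Dirichlet process: its mean is $\alpha/|\alpha|$, and it is almost surely discrete \citep{Ferguson73}. Let $0<a\le1$.

\medskip\noindent
Example 1. Suppose that $\int D(k(\cdot,u),h)\,\alpha(\dd u)<\infty$ for some positive probability density $h$. This covers the von Mises kernel on the circle, and the Gaussian kernel when $\alpha$ has a finite second moment. Then \eqref{F} holds in both problems.

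Indeed, convexity gives $\int D(\blambda,h)\,\nu(\dd\blambda)<\infty$. Fix $z<1$. The constant rule $f_h$ has loss $t(1-w+w\log w)+twD(\blambda,h)$, which is $\pi_z$-integrable. The posterior expected loss of any rule $q$ equals that of $b_z$ plus $D(b_z,q)$. Hence $b_z$ has finite Bayes risk under $\pi_z$. So does $b$, by Lemma~\ref{chi} and the inequality $D(b_z,b)\le\chi_z^2$, which follows from $\log v\le v-1$. \qed

\medskip\noindent
Example 2. Let $U=(0,1)$, let $\alpha$ be Lebesgue measure, and let $k(y,u)=\kappa(y-u)$, where $\kappa$ has period one and
\[
\kappa(v)=\frac1{v\log^2(e/v)}\qquad(0<v\le1).
\]
Then $\int_0^1\kappa=1$ and $\int_0^1\kappa\log\kappa=\infty$. Let $\bLambda$ consist of the positive densities with $\int\blambda\log\blambda=\infty$. Since $\bmu$ has an atom, the mixture $\blambda$ is almost surely bounded below by a positive multiple of a translate of $\kappa$. Thus $\nu$ is concentrated on $\bLambda$.

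On the event $N=0$, which has positive probability, $g_1\equiv1$. Therefore $R(\lambda,b)=\infty$ for every $\lambda\in\Lambda$. For prediction, this is seen by restricting the integral in \eqref{risk} to $M=1$. For any $\lambda_0\in\Lambda$, the constant rule $f_{\lambda_0}$ has risk zero at $\lambda_0$ and so dominates $b$. \qed

\section{Discussion and Conclusion}

The boundary case $a=1$ is the one singled out by Theorem~\ref{dom}, and it is where Blyth's criterion fails for the conjugate priors. For instance, the excess Bayes risk in estimation is then
\[
\int D(b_z,b)\,z^N\dd m=\frac ts\cdot\frac{1-z+z\log z}{(1-z)^2}
\longrightarrow\frac t{2s}\qquad(z\uparrow1).
\]
The proofs of \citet{K04,K20} use priors for which the corresponding limit is zero. The resulting predictive densities are no longer explicit, and the integral representation is used to control them. We keep the conjugate priors and use the fact that the excess comes from ever larger values of $N$, where a fixed competitor cannot exploit it.

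The argument needs no differentiability assumption, and it does not require the Bayes risks to be finite. It applies unchanged when Lebesgue measure on $U$ is replaced by a $\sigma$-finite measure. With counting measure on $\{1,\dots,d\}$ and a Dirichlet distribution for $\nu$, it proves Theorem~\ref{finite}. In that case \eqref{F} follows as in Example~1, since $D(\blambda,h)\le\log d$ for uniform $h$.

On the other hand, Lemma~\ref{chi} relies on the power form of the prior for $w$. The integral representation of \citet{K20} applies to more general priors and keeps its independent interest.

\begin{thebibliography}{99}

\bibitem[Ambrosio and Cabr\'e(2000)]{AC00}
Ambrosio, L. and Cabr\'e, X. (2000). Entire solutions of semilinear elliptic equations in $\mathbb{R}^3$ and a conjecture of De Giorgi. \emph{J. Amer. Math. Soc.} \textbf{13}, 725--739.

\bibitem[Berestycki et~al.(1997)]{BCN97}
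Berestycki, H., Caffarelli, L. and Nirenberg, L. (1997). Further qualitative properties for elliptic equations in unbounded domains. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)} \textbf{25}, 69--94.

\bibitem[Blyth(1951)]{Blyth51}
Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} \textbf{22}, 22--42.

\bibitem[Brown et~al.(2008)]{BGX08}
Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. \emph{Ann. Statist.} \textbf{36}, 1156--1170.

\bibitem[Brown and Hwang(1982)]{BH82}
Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In \emph{Statistical Decision Theory and Related Topics III}, Vol.~1, 205--230. Academic Press, New York.

\bibitem[Ferguson(1973)]{Ferguson73}
Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} \textbf{1}, 209--230.

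\bibitem[Ghosh and Yang(1988)]{GY88}
Ghosh, M. and Yang, M.-C. (1988). Simultaneous estimation of Poisson means under entropy loss. \emph{Ann. Statist.} \textbf{16}, 278--291.

\bibitem[Karlin(1958)]{Karlin58}
Karlin, S. (1958). Admissibility for estimation with quadratic loss. \emph{Ann. Math. Statist.} \textbf{29}, 406--436.

\bibitem[Komaki(2004)]{K04}
Komaki, F. (2004). Simultaneous prediction of independent Poisson observables. \emph{Ann. Statist.} \textbf{32}, 1744--1769.

\bibitem[Komaki(2020)]{K20}
Komaki, F. (2020). Shrinkage priors for nonparametric Bayesian prediction of nonhomogeneous Poisson processes. arXiv:2006.04052.

\bibitem[Komaki(2026)]{K26}
Komaki, F. (2026). Bayesian prediction in Gamma models: admissibility and infinitesimal prediction. arXiv:2606.18700.

\bibitem[Li and Komaki(2026)]{LK26}
Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.

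\end{thebibliography}

\appendix

\section{Proofs of the Lemma and Theorems}

\begin{proof}[Proof of Lemma~\ref{chi}]
For estimation, \eqref{best} gives $\chi_z^2=(t/s)(1-z)^2(N+a)$. By \eqref{mass} and $a\le1$,
\[
\int\chi_z^2\,z^N\dd m\le\frac ts(1-z)^2\sum_{n\ge0}(n+1)z^n=\frac ts .
\]

For prediction, integrate out $g_M$ in \eqref{bpred} and sum the negative binomial series in $M$. This gives
\[
\chi_z^2=\int\frac{b_z^2}{b}\,\dd y-1=\rho^{-(N+a)}-1,\qquad
\rho:=\frac{(1-\theta)(1-\theta_z^2/\theta)}{(1-\theta_z)^2}=1-\theta(1-z)^2 .
\]
Since $z<\rho<1$, we obtain in the same way
\[
\int\chi_z^2\,z^N\dd m\le\sum_{n\ge0}(\rho^{-n-1}-1)z^n
=\frac1{\rho-z}-\frac1{1-z}=\frac t{s+tz}\le\frac ts .
\]
Both formulas for $\chi_z^2$ tend to zero as $z\uparrow1$ with $N$ fixed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $q$ be a rule with $R(\lambda,q)\le R(\lambda,b)$ for all $\lambda$, and put
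\[
H(\xx):=\Bigl\{\int\bigl(\sqrt q-\sqrt b\bigr)^2\dd y\Bigr\}^{1/2}.
\]
We show that $H=0$ almost everywhere with respect to $m$. Every sampling distribution is absolutely continuous with respect to $m$. It will follow that $q$ and $b$ have the same risk at every $\lambda\in\Lambda$, so that $q$ does not dominate $b$.

By \eqref{F}, we may subtract the two risks for $\pi$-almost every $\lambda$:
\begin{equation}\label{start}
\E_\lambda\int\Bigl(q-b-f_\lambda\log\frac qb\Bigr)\dd y\le0 .
\end{equation}
The double integral converges absolutely, and in particular $q>0$ almost everywhere. Fix $0<z<1$.

\smallskip
\emph{Step 1: integrability.} We check that
\begin{equation}\label{integrable}
\int\bigl(|q|+|b|+|b_z|\bigr)z^N\dd m<\infty .
\end{equation}
For prediction, all three masses equal one. For estimation, $|b_z|\le|b|=t(N+a)/s$, so only $|q|$ needs attention. Insert the bounds
\[
\log\frac qb=\log\frac q{|q|\,b}+\log|q|\le\frac q{|q|\,b}+\sqrt{|q|},
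\qquad tw\sqrt{|q|}\le\frac{t^2w^2+|q|}2
\]
into \eqref{start} to get
\[
\E_\lambda|q|\le\E_\lambda\Bigl[2|b|+t^2w^2+2\int\frac{f_\lambda\,q}{|q|\,b}\,\dd y\Bigr].
\]
The last integral has posterior mean $z$ under $\pi_z$, because $b_z=zb$. Hence the right side is $\pi_z$-integrable, and \eqref{integrable} follows from \eqref{marginal}.

\smallskip
\emph{Step 2: the basic inequality.} The standard bound $\log v\le2\sqrt v-2$ turns \eqref{start} into
\[
\E_\lambda\int(q+2f_\lambda)\,\dd y\le\E_\lambda\int\bigl(b+2f_\lambda\sqrt{q/b}\,\bigr)\dd y .
\]
Integrate with respect to $\pi_z$. By Tonelli's theorem, $f_\lambda$ is replaced by its posterior mean:
\[
\iint(q+2b_z)\,\dd y\;z^N\dd m\le\iint\bigl(b+2b_z\sqrt{q/b}\,\bigr)\dd y\;z^N\dd m .
\]
The left side is finite by \eqref{integrable}. So is $\int H^2z^N\dd m$, since $H^2\le|q|+|b|$. The right integrand minus the left integrand equals
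\[
2\bigl(\sqrt q-\sqrt b\bigr)\frac{b_z-b}{\sqrt b}-\bigl(\sqrt q-\sqrt b\bigr)^2 .
\]
By the Cauchy--Schwarz inequality, its integral over $y$ is at most $2H\chi_z-H^2$. Therefore
\begin{equation}\label{basic}
\int H^2z^N\dd m\le2\int H\chi_z\,z^N\dd m .
\end{equation}

\smallskip
\emph{Step 3: the limit.} The Cauchy--Schwarz inequality and Lemma~\ref{chi}, applied to \eqref{basic}, give $\int H^2z^N\dd m\le4t/s$. By monotone convergence as $z\uparrow1$,
\[
I:=\int H^2\,\dd m<\infty .
\]
Now fix an integer $J$, split the right side of \eqref{basic} at $N=J$, and apply the Cauchy--Schwarz inequality to each part:
\[
\int H^2z^N\dd m\le2\Bigl(I\int_{N\le J}\chi_z^2\,\dd m\Bigr)^{1/2}
+2\Bigl(\frac ts\int_{N>J}H^2\,\dd m\Bigr)^{1/2}.
\]
The integral of $\chi_z^2$ is a sum of $J+1$ terms, each of which tends to zero as $z\uparrow1$ by Lemma~\ref{chi}. Thus
\[
I\le2\Bigl(\frac ts\int_{N>J}H^2\,\dd m\Bigr)^{1/2}\qquad\text{for every }J .
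\]
Since $I<\infty$, the right side tends to zero as $J\to\infty$. Hence $I=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dom}]
Put $r=b^{(a)}/b^{(1)}$. By \eqref{best} and \eqref{bpred},
\[
r=\frac{N+a}{N+1}\quad\text{(estimation)},\qquad
r=(1-\theta)^{a-1}\prod_{j=N+1}^{N+M}\frac{j+a-1}{j}\quad\text{(prediction)}.
\]
Thus $\log r$ is bounded in the first case, and its absolute value is $O(1+M)$ in the second. It follows that
\[
\Delta:=\E_\lambda\int\bigl(b^{(a)}-b^{(1)}-f_\lambda\log r\bigr)\dd y
\]
converges absolutely and that $R(\lambda,b^{(a)})=R(\lambda,b^{(1)})+\Delta$. We show that $\Delta>0$ by using $\log r\le r-1$.

For estimation, the calculation is that of \citet[Lemma~3]{K20}. Since $\E_\lambda[1/(N+1)]=(1-e^{-sw})/(sw)$,
\[
\Delta\ge t(a-1)\Bigl(\frac1s-w\,\E_\lambda\frac1{N+1}\Bigr)=\frac ts(a-1)e^{-sw}>0 .
\]

For prediction, $\Delta\ge1-\E_\lambda r$, where the expectation is over both $\xx$ and $\yy$. Given $N+M=n$, the count $M$ is binomial with parameters $n$ and $\theta$. Hence
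\[
\E_\lambda[r\mid N+M=n]=\sum_{j=0}^n\binom{n+a-1}{j}\theta^j(1-\theta)^{n+a-1-j}.
\]
This is the Taylor polynomial of degree $n$ of $v\mapsto v^{n+a-1}$ about $v=1-\theta$, evaluated at $v=1$. The derivative of order $n+1$ is positive because $a>1$, so the sum is less than $1$. Therefore $\Delta>0$.
\end{proof}

\end{document}
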